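# A SHORT PROOF THAT LOCAL SENSITIVITY IN DECISION TREE ENSEMBLES IS W[1]-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision tree ensemble (DTE) is *locally sensitive* at an input if its prediction can be flipped by a bounded change to a designated set of features. Deciding this was recently shown to be W[1]-hard in the number of designated features, already for trees of depth two. We give a simpler proof, directly from $k$-clique. It rests on one observation: a tree of depth two can compare a pair of features with a pair of constants in dictionary order. A forbidden pair of values can therefore be detected by two trees, one voting on "smaller" and the other on "larger". The proof extends to every fixed positive radius, every fixed gap below $1/2$, and unweighted majority voting.

## 1 INTRODUCTION

Decision tree ensembles are a standard model for tabular data, and many questions about their reliability concern a single prediction. Local robustness asks whether the prediction survives small changes to all features. *Local sensitivity*, introduced by Anonymous (2026), asks whether it can be overturned by changing only the features in a given set $\mathcal S$. For each fixed $|\mathcal S|$, enumeration answers this in polynomial time. The main theorem of that paper (its Theorem 2) says that the problem is W[1]-hard in $|\mathcal S|$, even for trees of depth two.

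The difficulty lies in the depth. Vertices $u_1,\dots,u_k$ form a clique exactly when $(u_i,u_j)\neq(a,b)$ for all $i<j$ and all non-adjacent $a,b$. Checking one such condition directly takes four threshold tests, and a tree of depth two has room for only two on each path.

In this paper, we get around this by *ordering* the pairs. In a linear order, "different" means "smaller or larger", and never both. For the dictionary order, each of these alternatives fits in a tree of depth two. So we give each condition two trees: exactly one votes yes if the condition holds, and neither does if it fails. Half of all the trees then vote yes precisely on cliques. Our contributions are:

- We prove W[1]-hardness at depth two from this observation, using no outside result other than the hardness of $k$-clique.
- We derive NP-completeness, and hardness for a prescribed radius and gap, from the same construction.

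**Related Work.** The closest work is Anonymous (2026), from which we keep the choice of $k$-clique and the use of one feature per clique vertex. That proof recognizes an edge by a signed sum of four trees, verified by a case analysis on the positions of two features relative to two intervals. It then adds an offset tree and determines when the score reaches its maximum. Döring & Tennigkeit (2026) prove that finding a point in the largest number of two-sided orthants is W[1]-hard in the dimension. The indicator of such an orthant is a tree of depth two, so this gives another route to the theorem. Their reduction uses two coordinates per colour class, orthants of large multiplicity to force valid choices, and four further orthants per edge. Our argument needs no four-piece gadget, offset or forcing step.

Describing cliques geometrically by forbidding the non-adjacent pairs is the idea of Chan's (2010) reduction to box coverage, and splitting $\neq$ into $<$ and $>$ is folklore. What we add is the use of the dictionary order to carry this out at depth two.

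Among other lower bounds for DTEs, Kantchelian et al. (2016) prove NP-hardness of finding adversarial inputs, and Ahmad et al. (2025) and Varshney et al. (2026) prove it for global sensitivity. The parameterized lower bounds of Ordyniak et al. (2024) concern Boolean features, for which $2^{|\mathcal S|}$ evaluations decide local sensitivity.

## 2 PRELIMINARIES

An input is a point $x=(x_1,\dots,x_d)$ of a product $\mathcal X$ of closed real intervals, where $x_i$ is the value of the feature $f_i$. The set of features is $\mathcal F$.

**Decision Tree.** Each internal node of a decision tree carries a test $f_i<t$ with $t\in\mathbb Q$, and each leaf carries a rational value. An input moves left when the test holds and right otherwise, and receives the value of the leaf it reaches. The *depth* is the largest number of tests on a path.

**Decision Tree Ensemble.** A DTE $\mathcal E$ is a list of trees. Its score $\mathcal E_1^{\mathsf{raw}}(x)$ is the sum of their values, and $\mathcal E_1^{\mathsf{prob}}(x)=\mathsf{Sigmoid}(\mathcal E_1^{\mathsf{raw}}(x))$, where $\mathsf{Sigmoid}(z)=1/(1+e^{-z})$. The class of $x$ is $1$ if its score is non-negative, and $0$ otherwise.

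**Dictionary Order.** For pairs of integers, $(p,q)\prec(a,b)$ means that $p<a$, or that $p=a$ and $q<b$. This is a linear order on $\mathbb Z^2$.

**Clique.** Given a simple graph $G$ on $n$ vertices and an integer $k$ with $2\le k\le n$, the $k$-clique problem asks whether $G$ has $k$ pairwise adjacent vertices. It is NP-hard (Karp, 1972) and W[1]-hard with parameter $k$ (Downey & Fellows, 1995). No vertex is adjacent to itself, so pairwise adjacent vertices are automatically distinct.

## 3 LOCAL SENSITIVITY IN DTES

For $v\in\mathcal X$, $\mathcal S\subseteq\mathcal F$ and $\varepsilon\ge0$, let $\mathsf{Nbd}_{\mathcal S,\varepsilon}(v)$ consist of the points $x\in\mathcal X$ that agree with $v$ outside $\mathcal S$ and satisfy $\|x-v\|_\infty\le\varepsilon$.

**Definition 1** (Local sensitivity, Anonymous (2026)). Let $g\ge0$. A DTE $\mathcal E$ is *locally $(g,\mathcal S,\varepsilon)$-sensitive at $v$* if, for some $x\in\mathsf{Nbd}_{\mathcal S,\varepsilon}(v)$, one of $\mathcal E_1^{\mathsf{prob}}(v)$ and $\mathcal E_1^{\mathsf{prob}}(x)$ is at most $\frac12-g$ and the other is at least $\frac12+g$.

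In particular, if $g=0$ and $v$ has a negative score, the question is whether some point of the neighbourhood has a non-negative score.

## 4 HARDNESS OF LOCAL SENSITIVITY

This section contains the complete proof of the main theorem.

**Theorem 1.** Given $(\mathcal E,\mathcal S,g,v^*,\varepsilon)$, deciding whether $\mathcal E$ is locally $(g,\mathcal S,\varepsilon)$-sensitive at $v^*$ is W[1]-hard with parameter $|\mathcal S|$, even when every tree has depth two.

*Proof.* Let $(G,k)$ be an instance of $k$-clique with vertex set $V=\{0,\dots,n-1\}$. Take
$$\mathcal X=[0,n-1]^k,\qquad \mathcal S=\mathcal F,\qquad g=0,\qquad v^*=(0,\dots,0),\qquad \varepsilon=n,$$
so that the neighbourhood of $v^*$ is all of $\mathcal X$. A point $x$ names the vertices $u_i=\lfloor x_i\rfloor$. For an integer $t$, the test $f_i<t$ holds exactly when $u_i<t$.

**Lemma 2.** Let $i<j$ and $a,b\in\mathbb Z$. Each of the statements $(u_i,u_j)\prec(a,b)$ and $(u_i,u_j)\succ(a,b)$ is decided by a tree of depth two, with value $+1$ for true and $-1$ for false.

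*Proof of the lemma.* Test $u_j<b$ at the root. The first statement is equivalent to $u_i<a+1$ if this test holds, and to $u_i<a$ if it fails. The second statement is the negation of $(u_i,u_j)\prec(a,b+1)$. Figure 1 shows both trees. ◇

```
          f_j < b                         f_j < b+1
         /       \                       /         \
   f_i < a+1    f_i < a            f_i < a+1     f_i < a
    /     \      /    \             /     \       /    \
  +1      -1   +1     -1          -1      +1    -1     +1
```

*Figure 1: The trees for $(u_i,u_j)\prec(a,b)$ (left) and $(u_i,u_j)\succ(a,b)$ (right).*

Let $\mathcal E$ consist of these two trees for every $i<j$ and every ordered pair $(a,b)\in V^2$ of non-adjacent vertices, including $a=b$. Since $\prec$ is a linear order, the two values cancel unless $(u_i,u_j)=(a,b)$, in which case both are $-1$. Hence
$$\mathcal E_1^{\mathsf{raw}}(x)=-2\,m(x),\qquad\text{where } m(x)=\#\{(i,j): i<j,\ u_i\text{ and }u_j\text{ are non-adjacent}\}.\tag{1}$$

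So a point has a non-negative score exactly when it names a $k$-clique. The point $v^*$ does not, since it repeats a vertex, and every $k$-tuple of vertices is named by some point. Therefore $\mathcal E$ is locally sensitive at $v^*$ if and only if $G$ has a $k$-clique. The ensemble has at most $k^2n^2$ trees and is built in polynomial time, and $|\mathcal S|=k$. □

**Example 1.** For $n=3$ and $(a,b)=(1,1)$, the two trees vote as follows.

| $(u_i,u_j)$ | 00 | 01 | 02 | 10 | **11** | 12 | 20 | 21 | 22 |
|---|---|---|---|---|---|---|---|---|---|
| smaller? | + | + | + | + | **−** | − | − | − | − |
| larger? | − | − | − | − | **−** | + | + | + | + |

Hardness for any larger fixed depth follows, because a leaf can be replaced by a test whose two outcomes have the same value.

The reduction runs in polynomial time, so it also gives NP-hardness. For membership in NP we fix an encoding: all numbers are rational, and the gap is given by the score $\gamma\ge 0$ with $\mathsf{Sigmoid}(\gamma)=\frac12+g$.

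**Corollary 3.** Deciding local sensitivity is NP-complete, even for trees of depth two.

The values $\varepsilon=n$ and $g=0$ were chosen only for convenience. Rescaling the thresholds adjusts the radius. Adding one constant vote and rescaling the leaves adjusts the gap. Both corollaries are proved in Appendix A.

**Corollary 4.** Theorem 1 holds for every fixed $\varepsilon>0$ and every fixed $g\in[0,\frac12)$, with $\mathcal S=\mathcal F$. For $g=0$, it holds for unweighted majority votes of an odd number of trees.

The excluded values are degenerate. For $\varepsilon=0$ the neighbourhood is a single point, and for $g\ge\frac12$ no probability reaches $\frac12+g$.

## 5 CONCLUSION

A tree of depth one places a threshold on one feature, whereas a tree of depth two can place a threshold on a *pair* of features in dictionary order. Two such thresholds isolate a pair of values. This lets an ensemble count the missing edges among $k$ chosen vertices, and the W[1]-hardness of local sensitivity follows from that count.

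## AI-USAGE DECLARATION

This paper, including its proofs, was written by an AI system. The proofs have not been checked in a proof assistant.

## A PROOFS OF THE COROLLARIES

**Corollary 3.** Deciding local sensitivity is NP-complete, even for trees of depth two.

*Proof.* Hardness follows from the polynomial-time reduction in Theorem 1. For membership, note that the neighbourhood is a product of closed intervals with rational endpoints. Given a witness $x$, lower each coordinate until it first meets a threshold of its feature or the left endpoint of its interval, leaving it unchanged if it is already at one. No test changes its outcome. The result is a witness of polynomial size, which is checked by evaluating the trees and comparing the scores with $\pm\gamma$. □

**Corollary 4.** Theorem 1 holds for every fixed $\varepsilon>0$ and every fixed $g\in[0,\frac12)$, with $\mathcal S=\mathcal F$. For $g=0$, it holds for unweighted majority votes of an odd number of trees.

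*Proof.* Fix a rational $\delta\in(0,\varepsilon]$ and an integer $M\ge1$ with $\mathsf{Sigmoid}(M)\ge\frac12+g$. To the ensemble of Theorem 1, add a tree of depth two whose leaves are all $+1$. Then multiply all leaves by $M$, and scale the domain and all thresholds by $\delta/n$. The new domain lies within distance $\varepsilon$ of $v^*$.

By (1), the point $\delta x/n$ has score $M(1-2m(x))$. If $x$ names a $k$-clique, this score is $M$, and the probability is at least $\frac12+g$. Otherwise, and in particular at $v^*$, the score is at most $-M$, so the probability is below $\frac12$ and at most $\frac12-g$. The new instance is thus locally sensitive if and only if $G$ has a $k$-clique.

For $g=0$, take $M=1$. All leaves are then $\pm1$ and the number of trees is odd, so the class is the majority vote. □
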